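# Semidefinite Compression with Near-Optimal Rank for Mixed Precision Newton Refinement of Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank Newton refinement for continuous-time algebraic Riccati equations (CAREs) compresses each iterate by discarding its negative and small eigenvalues. This step can magnify the residual by a power of the condition number. We construct a compression whose loss depends only on a constant $\chi$ that measures cancellation in the closed-loop Lyapunov operator. If the closed-loop numerical range lies in a sector of half-angle $\varphi<\pi/2$ about the negative real axis, one may take $\chi=1/\cos\varphi$, whatever the dimension and the condition number. The input is a symmetric stabilizing matrix with Frobenius residual at most $\varepsilon$, where $\varepsilon$ is below a threshold that is not needed for Lyapunov equations. The output is a stabilizing positive semidefinite matrix within the range of the input, with residual $O(\chi^5\varepsilon)$ and rank $O(\chi^6r(\varepsilon))$. Here $r(\varepsilon)$ is the least rank of any symmetric stabilizing matrix with residual at most $\varepsilon$. A second construction attains rank at most $r(\varepsilon)$ with residual $O(\chi^4s^{5/2}\varepsilon)$, where $s$ is the input rank. With the first construction, Newton refinement converges locally for a relative inner tolerance depending only on $\chi$, and every new iterate is stabilizing, positive semidefinite, and of near-optimal rank. Residual evaluation and compression are analyzed in exact arithmetic, and a conditioning restriction on the unit roundoff of the inner solver remains.

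## 1. Introduction

This paper concerns low-rank approximate solutions of the equation
$$
\mathcal R(X):=A^TX+XA-XBB^TX+C^TC=0,\tag{1.1}
$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$. A symmetric matrix $X$ is *stabilizing* if all eigenvalues of $A-BB^TX$ have negative real part. We assume that (1.1) has a stabilizing solution $X_*$. For large sparse $A$, a solver should return a stabilizing matrix $ZZ^T$ with a small residual and few columns in $Z$. The natural benchmark for the number of columns is
$$
r(\varepsilon)=\min\{\operatorname{rank}X:\ X=X^T\text{ stabilizing},\ \|\mathcal R(X)\|_F\le\varepsilon\}.\tag{1.2}
$$
The competitors in (1.2) may be indefinite and may have any range.

Zhang and Zhou [21], following Benner et al. [5], refine low-rank CARE solutions by Newton corrections computed in low precision. Each update is indefinite in general and has increased rank, so its negative and small eigenvalues are discarded. Their analysis, like that of Benner and Liu [7] for Lyapunov equations, assumes that the discarded negative part is small. That part then enters the attainable residual, multiplied by the norm of the Lyapunov operator. Stability of the iterates is also assumed in [21], and no rank bound is given. In one experiment there, the rank is 175 with single precision inner solves and 30 with double precision ones.

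Related difficulties arise in other methods. Restarted Krylov approximations may lose accuracy when projected onto the semidefinite cone [11]. Minimal residual approximations [13] can be indefinite, which has led to constrained [16] and modified [14] variants. Inexact Newton methods are analyzed in [6, 9], and with truncation in [15], under semidefiniteness or stability conditions on the individual steps. The principle of alternating error reduction with a quasi-optimal truncation is well established [3, 10]. It requires a truncation that is quasi-optimal in the norm in which the iteration contracts. For inexact Newton methods this is the residual norm, which is of Sobolev type, and the singular value decomposition does not supply such a truncation; compare [1].

We supply one, and it also enforces semidefiniteness. The results are the following.

- **Compression that preserves the residual.** Every symmetric stabilizing matrix with sufficiently small residual $\varepsilon$ can be replaced, within its own range, by a stabilizing positive semidefinite matrix with residual $O(\chi^5\varepsilon)$ and rank $O(\chi^6r(\varepsilon))$ (Theorem 3.8). The implied constants are absolute, and $\chi$ is defined in (2.3). The rank can instead be made at most $r(\varepsilon)$, with a loss in the residual that is polynomial in $\chi$ and the input rank. Neither construction solves a linear system of order $n$.

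- **Refinement with bounded ranks.** Started from a stabilizing matrix with sufficiently small residual, refinement converges for an inner tolerance of order $\chi^{-5}$ (Theorem 3.10). Stability, semidefiniteness, and the rank bound are proved for every new iterate. Residual evaluation and compression are taken to be exact.

- **Limits of eigenvalue truncation.** Even for symmetric $A$ and $B=0$, where $\chi=1$, projection onto the semidefinite cone can stall the refinement at inner tolerance $5\kappa_2(A)^{-1/2}$. Every selection of eigenvectors can also fail to give both a small rank and a small residual (Section 5).

Section 2 describes the algorithms, Section 3 proves the error and rank bounds, and Section 4 estimates the cost. Section 5 gives the examples, and Section 6 concludes.

## 2. The Compressed Iterative Refinement Framework

For symmetric $X$, put
$$
F_X=(A-BB^TX)^T,\qquad \mathcal L_X(N)=F_XN+NF_X^T,
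$$
and write $F_*,\mathcal L_*$ when $X=X_*$. For symmetric $N$,
$$
\mathcal R(X+N)=\mathcal R(X)+\mathcal L_X(N)-NBB^TN.\tag{2.1}
$$
The property of approximate solutions that makes compression possible is the one-sided bound
$$
\mathcal L_X(X)=\mathcal R(X)-XBB^TX-C^TC\preceq\mathcal R(X),\tag{2.2}
$$
where $\preceq$ is the semidefinite order.

For a real stable matrix $F$, define
$$
\chi(F)=\max_{0\ne N\in\mathbb C^{n\times n}}\frac{\|FN\|_F}{\|FN+NF^T\|_F}.\tag{2.3}
$$
We fix a number $\chi\ge\max\{1,\chi(F_*)\}$, which is an input of the algorithms, and set
$$
\gamma=256\chi^2,\qquad \beta=\|B^TF_*^{-1}\|_2^2 .
$$
We write $|N|=(N^TN)^{1/2}$ and $\|x\|_\Lambda^2=x^T\Lambda x$. The singular values $\sigma_j(N)$ are in decreasing order, and $\|N\|_1$ is their sum.

Let $V$ have $s$ orthonormal columns, let $W$ be a matrix of the same size with full column rank, and let $E\in\mathbb R^{s\times s}$ be symmetric. We call $(V,W,E)$ *admissible* if
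$$
2z^TEy+\gamma^{-1}\|Wy\|^2\le\|Vz-Wy\|^2\qquad\text{for all }y,z\in\mathbb R^s.\tag{2.4}
$$
Minimizing over $z$ shows that (2.4) is equivalent to
$$
(M+E)^T(M+E)\preceq(1-\gamma^{-1})W^TW,\qquad M=V^TW.\tag{2.5}
$$
For $X=VYV^T$ and $W=F_XV$, the matrix $E$ replaces the identity as the scale against which $Y$ is truncated. The basic operation is
$$
\Phi_\mu(Y)=\mu(\mu I+YE)^{-1}Y.\tag{2.6}
$$
For positive definite $Y$ and $E$, this is the parallel sum [2] of $Y$ and $\mu E^{-1}$.

Both algorithms take a tolerance $\varepsilon\ge\|\mathcal R(X)\|_F$ with $\varepsilon>0$, and a factorization $X=VYV^T$ in which $V$ is an orthonormal basis of $\operatorname{range}X$. If $X=0$, they return $0$. Algorithm 1 works in the subspace $\mathcal K=\operatorname{range}[V,F_XV,C^T]$, which contains the range of $\mathcal R(X)$ by (2.2). Matrices on $\mathcal K$ are represented in an orthonormal basis.

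**Algorithm 1. Compression with constant loss.**

1. Set $W=F_XV$. Let $\ell\ge0$ be the smallest integer for which the rank $\ell$ truncated singular value decomposition of $WYV^T$ leaves a remainder $T$ with $\|T\|_F\le5\chi\varepsilon$. Set $\Lambda_0=|\mathcal R(X)|+|T|+|T^T|$.
2. Find $\Xi\succ0$ on $\mathcal K$ and $E\succ0$ of order $s$ satisfying the convex constraints
$$
\begin{gathered}
\Lambda_0^{1/2}\Xi\Lambda_0^{1/2}\preceq I,\qquad\|\Xi^{-1}\|_F\le24\chi\varepsilon,\\
2z^TEy+\gamma^{-1}\|Wy\|_\Xi^2\le\|Vz-Wy\|_\Xi^2\quad\text{for all }y,z.
\end{gathered}\tag{2.7}
$$
3. With $\Omega=(V^T\Xi V)^{-1/2}$, set $\widehat V=\Xi^{1/2}V\Omega$, $\widehat W=\Xi^{1/2}W\Omega$, $\widehat E=\Omega E\Omega$, and $\widehat Y=\Omega^{-1}Y\Omega^{-1}$. Below, $\Phi$ is formed with $\widehat E$.
4. Set $\mu=2240\gamma$ and $\Delta=\Phi_\mu(\widehat Y)$. Compute $\Delta'$ by the construction in Lemma 3.7, applied to $\widehat W,\Delta,\ell$ with $\eta=7\gamma$ and $t=\mu$.
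5. Set $\Delta''=\Delta-\Delta'$, $\;Y_1=\widehat Y-\Delta''(I-\widehat E\Delta''/\mu)^{-1}$, and $Y_2=Y_1-\Phi_{4\mu}(Y_1)$.
6. Return $X'=V\Omega Y_2\Omega V^T$.

**Algorithm 2. Compression to rank at most $r(\varepsilon)$.**

1. Set $W=F_XV$. Compute the minimal and maximal symmetric solutions $E_-$ and $E_+$ of the Riccati equation obtained by imposing equality in (2.5).
2. Factor $Y_1=Y(Y+2\varepsilon E_+^{-1})^{-1}Y=ZZ^T$ with $Z\in\mathbb R^{s\times s}$.
3. Set $a=13\gamma\varepsilon$ and $\Theta=Z^TE_-Z/a$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Theta$ that are at most $1$, and define
$$
h(\lambda)=\Big(1-\prod_{i=1}^d\frac{\sqrt{\lambda+2}-\sqrt{\lambda_i+2}}{\sqrt{\lambda+2}+\sqrt{\lambda_i+2}}\Big)^3 .\tag{2.8}
$$
4. Return $X'=VZ(I-h(\Theta))Z^TV^T$.

Framework 3 is the refinement of [21] with one of these algorithms in place of eigenvalue truncation. The parameter $K$ is the loss factor from Theorem 3.8.

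**Framework 3. Compressed Newton refinement.** The inputs are a symmetric stabilizing $X_0$, an absolute tolerance $\tau_R>0$, and an inner tolerance $\theta$. For $k=0,1,\dots$, while $\rho_k:=\|\mathcal R(X_k)\|_F>\tau_R$, perform the following steps.

1. By any method and in any precision, compute a symmetric $N_k$ with
$$
\|\mathcal L_{X_k}(N_k)+\mathcal R(X_k)\|_F\le\theta\rho_k.\tag{2.9}
$$
2. Set $\varepsilon_k=\max\{\|\mathcal R(X_k+N_k)\|_F,\ \tau_R/K\}$.
3. Compress $X_k+N_k$ with tolerance $\varepsilon_k$ to obtain $X_{k+1}$.

## 3. Error and Rank Analysis

The analysis uses two assumptions.

**Assumption 3.1.** Equation (1.1) has a stabilizing solution $X_*$, and $\chi\ge\max\{1,\chi(F_*)\}$.

**Assumption 3.2.** Residual evaluation, the update, and compression are exact. Errors made in truncating or rounding the residual for the inner solver, and in solving the correction equation, are accounted for by (2.9).

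We use four known results.

- **Von Neumann's inequality** [17], in its matrix-valued half-plane form. If $F+F^*\preceq0$ and $g$ is a rational matrix function with $\|g(z)\|_2\le c$ for $\operatorname{Re}z\le0$, then the block matrix $[g_{ij}(F)]$ has spectral norm at most $c$.
- **The bounded real lemma** [22, Corollary 13.24]. If $F$ is stable and $\sup_{\omega\in\mathbb R}\|G(i\omega I-F)^{-1}\|_2<1$, then $F^TP+PF+P^2+G^TG=0$ has a solution $P\succeq0$.
- **Extremal solutions** [12, Theorem 9.1.1, applied to $E$ and $-E$]. If $Q=Q^T$ and $E^2+M^TE+EM+Q\preceq0$ has a symmetric solution, then the corresponding equation has symmetric solutions $E_\pm$ such that $E_-\preceq E\preceq E_+$ for every symmetric solution $E$ of the inequality.
- **Sparsification of products** [8, Section 4], an extension of [4]. Let $G_1,G_2$ have equally many rows, and let $q\ge1$ and $0<\delta<1/2$. A deterministic polynomial time algorithm finds a diagonal matrix $\Pi$ with $O(q/\delta^2)$ nonzero entries such that
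$$
\|G_1^T\Pi^2G_2-G_1^TG_2\|_2\le\delta\prod_{i=1}^2\big(\|G_i\|_2^2+\|G_i\|_F^2/q\big)^{1/2}.\tag{3.1}
$$

The first lemma shows that stiffness alone does not make $\chi$ large. Norms of Lyapunov operators are those induced by the Frobenius norm.

**Lemma 3.3.** *Let $F$ be real and stable, and let $\mathcal L(N)=FN+NF^T$.*

*(i) If the numerical range of $F$ lies in $\{z:|\arg(-z)|\le\varphi\}$ with $\varphi<\pi/2$, then $\chi(F)\le1/\cos\varphi$.*

*(ii) If $F_0$ is real and stable and $\nu=\|F-F_0\|_2\|\mathcal L^{-1}\|$, then $\chi(F)\le(1+2\nu)\chi(F_0)+\nu$.*

*Proof.* For $\operatorname{Re}z\le0$, the sector condition gives
$$
\|(F+zI)x\|^2\ge\|Fx\|^2-2\sin\varphi\,\|Fx\|\,\|zx\|+\|zx\|^2\ge\cos^2\varphi\,\|Fx\|^2.
$$
Since $\chi(F)=\|(I\otimes F)(I\otimes F+F\otimes I)^{-1}\|_2$, part (i) follows from von Neumann's inequality with $g(z)=F(F+zI)^{-1}$. Part (ii) follows from
$$
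\|FN\|_F\le\|F_0N\|_F+\nu\|\mathcal L(N)\|_F,\qquad\|F_0N+NF_0^T\|_F\le(1+2\nu)\|\mathcal L(N)\|_F.\qquad\square
$$

For example, consider a family of problems in which $A-\sigma I$ is stable and has its numerical range in a fixed sector as in (i), for a fixed $\sigma$. If $\|X_*BB^T\|_2$ and $\|\mathcal L_*^{-1}\|$ remain bounded, then so does $\chi(F_*)$, however fast $\|A\|_2$ grows.

The next lemma controls the quadratic term in the norm $\|N\|_*:=\|F_*N\|_F$.

**Lemma 3.4.** *(i) Let $X=X_*+D$ be symmetric with $\beta\|D\|_*\le1/(8\chi)$. Then $X$ is stabilizing, $\chi(F_X)\le2\chi$, and $\|\mathcal R(X)\|_F\le3\|D\|_*$. Moreover, for all $N$,*
$$
\tfrac78\|N\|_*\le\|F_XN\|_F\le\tfrac98\|N\|_*,\qquad\|N\|_*\le\tfrac43\chi\|\mathcal L_X(N)\|_F.\tag{3.2}
$$

*(ii) If $X$ is stabilizing, $\|\mathcal R(X)\|_F\le\varepsilon$, and $16\chi^2\beta\varepsilon\le1$, then $\|X-X_*\|_*\le2\chi\varepsilon$. In particular, (i) applies to $X$.*

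*Proof.* From $B^TN=B^TF_*^{-1}F_*N$ we obtain
$$
\|DBB^TN\|_F\le\beta\|D\|_*\|N\|_*.\tag{3.3}
$$
As $F_X=F_*-DBB^T$, this proves the first part of (3.2). Both $\|N\|_*$ and $\|N^T\|_*$ are at most $\chi\|\mathcal L_*(N)\|_F$. Hence
$$
\|\mathcal L_X(N)-\mathcal L_*(N)\|_F\le\tfrac14\|\mathcal L_*(N)\|_F,
$$
which proves the second part. The same estimate shows that $\mathcal L_{X_*+tD}$ is nonsingular for $0\le t\le1$. No eigenvalue of $F_{X_*+tD}$ can therefore reach the imaginary axis, and $X$ is stabilizing. The bound on $\chi(F_X)$ follows from (3.2). The residual bound follows from $\mathcal R(X)=\mathcal L_*(D)-DBB^TD$ and (3.3).

For (ii), consider the map $D\mapsto\mathcal L_*^{-1}(\mathcal R(X)+DBB^TD)$ on the symmetric matrices with $\|D\|_*\le2\chi\varepsilon$. Its values have norm at most $\chi(\varepsilon+4\chi^2\beta\varepsilon^2)\le2\chi\varepsilon$, so Brouwer's theorem gives a fixed point $D$. The matrix $\widetilde X=X_*+D$ is stabilizing by (i), and $\mathcal R(\widetilde X)=\mathcal R(X)$. Thus
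$$
F_X(X-\widetilde X)+(X-\widetilde X)F_{\widetilde X}^T=\mathcal R(X)-\mathcal R(\widetilde X)=0.
$$
Both coefficients are stable, so $X=\widetilde X$. $\square$

The following estimate is the central one. It converts a one-sided inequality such as (2.2) into a norm bound that does not depend on the size of $Y$.

**Lemma 3.5.** *Let $(V,W,E)$ be admissible, and let $Y=Y^T$ satisfy $WYV^T+VYW^T\preceq aI$ with $a>0$. For every $\mu\ge2a$, the matrix $\mu I+YE$ is nonsingular, $\Phi_\mu(Y)$ is symmetric, and*
$$
\|W\Phi_\mu(Y)\|_2\le3\gamma\mu.\tag{3.4}
$$
*If $E\succ0$, then also $Y+\mu E^{-1}\succ0$ and*
$$
Y-\Phi_\mu(Y)=Y(Y+\mu E^{-1})^{-1}Y\succeq0.\tag{3.5}
$$

*Proof.* Put $U=V(M+E)-W$, so that $V^TU=E$. Suppose that vectors $y,e$ satisfy $(\mu I+YE)y=\mu Ye$, and set
$$
u=Uy,\qquad w=Wy,\qquad x=Ve-u/\mu .
$$
By (2.5), $\|u+w\|^2\le(1-\gamma^{-1})\|w\|^2$, that is, $-2u^Tw\ge\|u\|^2+\gamma^{-1}\|w\|^2$. Therefore
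$$
2x^Tw\ge-2\|e\|\|w\|+\frac{\|u\|^2}{\mu}+\frac{\|w\|^2}{\gamma\mu}.
$$
On the other hand, $YV^Tx=Ye-YEy/\mu=y$, so
$$
2x^Tw=x^T(WYV^T+VYW^T)x\le a\|x\|^2\le\mu\|e\|^2+\frac{\|u\|^2}{\mu}.
$$
Combining these gives $\|w\|^2\le2\gamma\mu\|e\|\|w\|+\gamma\mu^2\|e\|^2$, and hence $\|w\|\le3\gamma\mu\|e\|$. For $e=0$ this forces $y=0$, which proves nonsingularity. For general $e$ it proves (3.4). Symmetry follows from $(\mu I+YE)^{-1}Y=Y(\mu I+EY)^{-1}$.

If $E\succ0$, then $Y+\mu E^{-1}$ is nonsingular for all $\mu\ge2a$ and positive definite for large $\mu$. By continuity it is positive definite for all $\mu\ge2a$. Finally, $Y-\Phi_\mu(Y)=YE(\mu I+YE)^{-1}Y$, which is (3.5). $\square$

Lemma 3.5 is a spectral norm statement. To pass to the Frobenius norm without a dimensional factor, we construct a weight adapted to the residual. The construction is a matrix version of Rubio de Francia's iteration from weighted norm inequalities [19]. We use the following consequence of the singular value decomposition:
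$$
|x^TNx'|\le\|x\|_{|N^T|}\,\|x'\|_{|N|}.\tag{3.6}
$$

**Lemma 3.6.** *If $X$ is stabilizing, $\chi(F_X)\le2\chi$, and $\|\mathcal R(X)\|_F\le\varepsilon$, then (2.7) is feasible.*

*Proof.* Write $F=F_X$ and $\mathcal L=\mathcal L_X$, and work first in $\mathbb R^n$. Put $\Lambda_1=\Lambda_0+\chi\varepsilon n^{-1/2}I$, so that $\Lambda_1\succ0$ and $\|\Lambda_1\|_F\le12\chi\varepsilon$. For $j\ge1$, define
$$
H_j=-\mathcal L^{-1}(\Lambda_j),\qquad\Lambda_{j+1}=\frac{|FH_j|+|(FH_j)^T|}{8\chi}.
$$
By (2.3), $\|\Lambda_{j+1}\|_F\le\|\Lambda_j\|_F/2$. Hence $\Lambda=\sum_{j\ge1}\Lambda_j$ and $H=\sum_{j\ge1}H_j$ satisfy
$$
\Lambda\succ\Lambda_0,\qquad\|\Lambda\|_F\le24\chi\varepsilon,\qquad FH+HF^T=-\Lambda,\qquad H\succ0.
$$
By (3.6) and the Cauchy–Schwarz inequality,
$$
|x^TFHx'|\le8\chi\sum_{j\ge1}\|x\|_{\Lambda_{j+1}}\|x'\|_{\Lambda_{j+1}}\le8\chi\|x\|_\Lambda\|x'\|_\Lambda.\tag{3.7}
$$

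Set $E=\frac12V^TH^{-1}V\succ0$. Given $y$, let $u=H^{-1}Vy$. Then $Wy=FHu$, so $u^TWy=-\frac12\|u\|_\Lambda^2$, and (3.7) gives $\|Wy\|_{\Lambda^{-1}}\le8\chi\|u\|_\Lambda$. Consequently,
$$
\begin{aligned}
2z^TEy&=u^T(Vz-Wy)-\tfrac12\|u\|_\Lambda^2
\le\|Vz-Wy\|_{\Lambda^{-1}}^2-\tfrac14\|u\|_\Lambda^2\\
&\le\|Vz-Wy\|_{\Lambda^{-1}}^2-\gamma^{-1}\|Wy\|_{\Lambda^{-1}}^2 .
\end{aligned}
$$
Let $Q$ be an orthonormal basis of $\mathcal K$, and take $\Xi=Q^T\Lambda^{-1}Q$. The ranges of $V,W,\Lambda_0$ lie in $\mathcal K$, so the first and third constraints in (2.7) hold. The second follows from $0\prec\Xi^{-1}\preceq Q^T\Lambda Q$. $\square$

Truncating the singular value decomposition of $W\Delta$ does not preserve the symmetry of $\Delta$. The next lemma gives a symmetric approximation when $W\Delta$ is bounded relative to the truncation level. Its use of Cholesky factors follows the outer factorization idea from the interpolation theory of Hardy spaces and triangular matrices; see Pisier [18].

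**Lemma 3.7.** *Let $W$ have full column rank $s$, let $\Delta\in\mathbb R^{s\times s}$ be symmetric, and suppose that $\sigma_{\ell+1}(W\Delta)\le\eta$ and $\|W\Delta\|_2\le t\eta$, where $\eta>0$ and $t\ge1$. One can construct a symmetric $\Delta'$ with*
$$
\operatorname{rank}\Delta'\le c_0t^3\ell,\qquad\|W(\Delta-\Delta')\|_2\le80\eta,
$$
*where $c_0$ is an absolute constant.*

*Proof.* If $\ell=0$, take $\Delta'=0$. Otherwise scale so that $\eta=1$. After an orthogonal change of basis, we may replace $W$ by $S=(W^TW)^{1/2}$ and assume that $S$ is diagonal with nondecreasing entries. Round these entries down to powers of two to obtain $S_0$, with $S_0\preceq S\preceq2S_0$.

Partition all matrices so that block index $j$ corresponds to the entries $2^j$ of $S_0$, allowing empty blocks. Let $N_{[d]}$ retain only the blocks $(j+d,j)$ of $N$. If $U_\phi$ multiplies block $j$ by $e^{ij\phi}$, then $N_{[d]}$ is the mean over $\phi$ of $e^{-id\phi}U_\phi NU_\phi^*$. Thus $N\mapsto N_{[d]}$ is a contraction in both $\|\cdot\|_2$ and $\|\cdot\|_1$. For every block lower triangular $\Gamma$ we have $S_0\Gamma^T=\sum_{d\ge0}2^{-d}((S_0\Gamma)_{[d]})^T$, and hence
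$$
\|S(\Gamma+\Gamma^T)\|_2\le6\|S_0\Gamma\|_2.\tag{3.8}
$$

Write $\Delta=\Gamma+\Gamma^T$ with $\Gamma=\frac12\Delta_{[0]}+\sum_{d\ge1}\Delta_{[d]}$, and put $G=S_0\Gamma$. Then $G=\mathcal T(S_0\Delta)$, where
$$
\mathcal T(N)=N-\tfrac12(N_{[0]})^T-\sum_{d\ge1}2^{-d}(N_{[d]})^T.
$$
The map $\mathcal T$ has norm at most $3$ in both norms. Split $S_0\Delta$ into its rank $\ell$ truncation and the remainder, and apply $\mathcal T$ to each. This gives
$$
G=G^{\rm a}+G^{\rm b},\qquad\|G^{\rm a}\|_1\le3t\ell,\qquad\|G^{\rm b}\|_2\le3,\qquad\|G\|_2\le3t.
$$

Choose lower triangular $O_1,O_2$ with positive diagonals such that
$$
O_1O_1^T=I+G^{\rm a}(G^{\rm a})^T,\qquad O_2^TO_2=I+(G^{\rm a})^TG^{\rm a}.
$$
The matrices $O_i^{-1}$, $O_1^{-1}G^{\rm a}$, and $G^{\rm a}O_2^{-1}$ are contractions. Set $J_i=I-O_i^{-1}$, so that $\|J_i\|_2\le2$. If $o_1,\dots,o_s$ are the diagonal entries of $O_i$, then
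$$
\|J_i\|_F^2\le2\sum_j(1-o_j^{-1})\le2\sum_j\ln o_j=\ln\det\big(I+(G^{\rm a})^TG^{\rm a}\big)\le3t\ell,
$$
where the last step uses $\ln(1+x^2)\le x$ for $x\ge0$. Moreover,
$$
\|G-J_1GJ_2\|_2=\|GO_2^{-1}+O_1^{-1}GJ_2\|_2\le4+8=12.
$$

Apply (3.1) to $G_1=J_1^T$ and $G_2=GJ_2$ with $q=3t\ell$ and $\delta=1/(15t)$. Its right-hand side is at most $\delta\sqrt{5\cdot45t^2}=1$. The matrix $G'=J_1\Pi^2GJ_2$ is therefore block lower triangular, has rank $O(t^3\ell)$, and satisfies $\|G-G'\|_2\le13$. Set $\Gamma'=S_0^{-1}G'$ and $\Delta'=\Gamma'+\Gamma'^T$. Applying (3.8) to $\Gamma-\Gamma'$ gives $\|S(\Delta-\Delta')\|_2\le78$. $\square$

We can now prove the main result.

**Theorem 3.8.** *There are absolute constants $c_1\ge6$ and $c_2\ge1$ with the following property. Let Assumptions 3.1 and 3.2 hold. Let $X$ be symmetric and stabilizing, with rank at most $s$, where $s\ge1$, and with $\|\mathcal R(X)\|_F\le\varepsilon$, where $\varepsilon>0$. Set*
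$$
(K,K')=\begin{cases}(c_1\chi^5,\ c_2\chi^6)&\text{for Algorithm 1},\\[2pt](c_1\chi^4s^{5/2},\ 1)&\text{for Algorithm 2}.\end{cases}\tag{3.9}
$$
*If $3\chi\beta K\varepsilon\le1$, then the algorithm is well defined, its output $X'$ is stabilizing, and*
$$
X'\succeq0,\qquad\operatorname{range}X'\subseteq\operatorname{range}X,\qquad\|\mathcal R(X')\|_F\le K\varepsilon,\qquad\operatorname{rank}X'\le K'r(\varepsilon).
$$

*Proof.* The case $X=0$ is trivial, so we may assume that $s=\operatorname{rank}X$. Write $F=F_X$ and $\mathcal L=\mathcal L_X$, and let $X_\circ$ attain the minimum in (1.2). The hypothesis implies $16\chi^2\beta\varepsilon\le1$, so Lemma 3.4 gives
$$
\chi(F)\le2\chi,\qquad\|X-X_*\|_*\le2\chi\varepsilon,\qquad\|X-X_\circ\|_*\le4\chi\varepsilon.\tag{3.10}
$$
For each algorithm we bound the rank and $\|F(X-X')\|_F$. We then deduce the residual bound and stability.

*Algorithm 1.* By (3.2) and (3.10), $\|FX-FX_\circ\|_F\le5\chi\varepsilon$. Since $FX=WYV^T$, it follows that $\ell\le r(\varepsilon)$. Step 2 is feasible by Lemma 3.6, and for any solution of (2.7) the triple $(\widehat V,\widehat W,\widehat E)$ is admissible.

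The first constraint in (2.7) is equivalent to $\Xi^{1/2}\Lambda_0\Xi^{1/2}\preceq I$. By (3.6) it implies $\|\Xi^{1/2}T\Xi^{1/2}\|_2\le1$. Using (2.2) and $\widehat W\widehat Y\widehat V^T=\Xi^{1/2}WYV^T\Xi^{1/2}$, we obtain
$$
\widehat W\widehat Y\widehat V^T+\widehat V\widehat Y\widehat W^T\preceq I,\qquad\sigma_{\ell+1}(\widehat W\widehat Y)\le1.\tag{3.11}
$$
Inequality (2.5) also implies
$$
\|\widehat Ey\|\le2\|\widehat Wy\|\qquad\text{for all }y.\tag{3.12}
$$

Lemma 3.5 gives $\|\widehat W\Delta\|_2\le3\gamma\mu$. By (2.6), $\Delta=\widehat Y(I-\widehat E\Delta/\mu)$, so (3.11) and (3.12) give $\sigma_{\ell+1}(\widehat W\Delta)\le1+6\gamma\le7\gamma$. Lemma 3.7 thus applies in Step 4, and
$$
\operatorname{rank}\Delta'\le c_0\mu^3\ell,\qquad\|\widehat W\Delta''\|_2\le560\gamma=\mu/4.
$$
By (3.12), $\|\widehat E\Delta''/\mu\|_2\le1/2$. Hence $Y_1$ is well defined, and $\|\widehat W(\widehat Y-Y_1)\|_2\le\mu/2$.

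To bound the rank of $Y_1$, put $\Sigma=\mu\widehat E^{-1}$. By (3.5), $\Sigma-\Delta=\Sigma(\widehat Y+\Sigma)^{-1}\Sigma$. This identity and the definition of $Y_1$ give
$$
\widehat Y+\Sigma=\Sigma(\Sigma-\Delta)^{-1}\Sigma,\qquad\widehat Y-Y_1+\Sigma=\Sigma(\Sigma-\Delta'')^{-1}\Sigma.
$$
Subtracting shows that $Y_1$ is symmetric and that
$$
Y_1=\Sigma(\Sigma-\Delta)^{-1}\Delta'(\Sigma-\Delta'')^{-1}\Sigma.
$$
Thus $\operatorname{rank}Y_1\le c_0\mu^3r(\varepsilon)\le c_2\chi^6r(\varepsilon)$.

By (3.11), $Y_1$ satisfies the hypothesis of Lemma 3.5 with $a=1+\mu\le2\mu$. That lemma, used with parameter $4\mu$, shows that $Y_2\succeq0$, that $\operatorname{rank}Y_2\le\operatorname{rank}Y_1$, and that
$$
\|\widehat W(\widehat Y-Y_2)\|_2\le\mu/2+12\gamma\mu\le13\gamma\mu .
$$
Finally, $F(X-X')=\Xi^{-1/2}\widehat W(\widehat Y-Y_2)\widehat V^T\Xi^{-1/2}$. Hölder's inequality for Schatten norms, with exponents $4,\infty,4$, gives
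$$
\|F(X-X')\|_F\le13\gamma\mu\,\|\Xi^{-1}\|_F=O(\chi^5\varepsilon).\tag{3.13}
$$

*Algorithm 2.* For $\omega\in\mathbb R$ and $v=(F-i\omega I)x$, we have $\mathcal L(xx^*)=vx^*+xv^*$. Taking $N=xx^*$ in (2.3) therefore gives $\|Fx\|\le4\chi\|(F-i\omega I)x\|$. The bounded real lemma with $G=\gamma^{-1/2}F$ yields $P\succeq0$ such that
$$
F^TP+PF+P^2+\gamma^{-1}F^TF=0.
$$
If $Px=0$, then $Fx=0$, so $P\succ0$. The equation implies
$$
\mathcal L(P^{-1})\preceq-I,\qquad(F+P)^T(F+P)=(1-\gamma^{-1})F^TF.\tag{3.14}
$$
Since $M+V^TPV=V^T(F+P)V$, the matrix $V^TPV$ satisfies (2.5). The extremal solutions therefore exist, and $E_-\preceq V^TPV\preceq E_+$. In particular, $E_+\succ0$.

By (2.2), Lemma 3.5 applies to $Y$ with $E_+$ and $\mu=2\varepsilon$. It gives $Y_1\succeq0$ and $\|W(Y-Y_1)\|_2\le6\gamma\varepsilon$. From (2.1), (3.3), and (3.10),
$$
\|\mathcal L(X_\circ-X)\|_2\le2\varepsilon+16\chi^2\beta\varepsilon^2\le3\varepsilon.
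$$
With $X_1=VY_1V^T$ and $a=13\gamma\varepsilon$, it follows that
$$
\mathcal L(X_1)\preceq aI,\qquad\|\mathcal L(X_1-X_\circ)\|_2\le a.\tag{3.15}
$$

By (3.14) and (3.15), $\mathcal L(aP^{-1}-X_1+X_\circ)\preceq0$. Stability of $F$ then gives $X_1\preceq aP^{-1}+X_\circ$. Hence at most $r(\varepsilon)$ eigenvalues of $P^{1/2}X_1P^{1/2}$ exceed $a$. This matrix has the same nonzero eigenvalues as $Z^TV^TPVZ$, and $Z^TV^TPVZ\succeq a\Theta$. Thus at most $r(\varepsilon)$ eigenvalues of $\Theta$ exceed $1$.

Next apply Lemma 3.5 to $Y_1$ with $E_-$ and $\mu=at$, for any $t\ge2$. It shows that $tI+\Theta$ is nonsingular and that
$$
\|WZ(tI+\Theta)^{-1}Z^T\|_2=t^{-1}\|W\Phi_{at}(Y_1)\|_2\le3\gamma a.\tag{3.16}
$$
In particular, all eigenvalues of $\Theta$ exceed $-2$, so (2.8) is well defined. We have $h(\lambda_i)=1$, and $0\le h(\lambda)<1$ for $\lambda>1$. Therefore $X'\succeq0$ and $\operatorname{rank}X'\le r(\varepsilon)$.

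It remains to estimate the part that is removed. Let $\zeta=\sqrt{\lambda+2}$ be the principal branch, let $\zeta_i=\sqrt{\lambda_i+2}$, and let $\xi=\sum_i\zeta_i\le\sqrt3\,s$. Each factor in the product in (2.8) has modulus at most $1$ and differs from $1$ by at most $2\zeta_i/|\zeta|$. Hence
$$
|h(\lambda)|\le8\min\{1,\ \xi^3|\lambda+2|^{-3/2}\}\qquad\text{on }\mathbb C\setminus(-\infty,-2].
$$
The function $h$ is holomorphic there and has continuous boundary values on both sides of the slit. Cauchy's formula gives, for $\lambda>-2$,
$$
h(\lambda)=-\frac1\pi\int_2^\infty\frac{\operatorname{Im}h(-t+i0)}{t+\lambda}\,dt,\qquad\int_2^\infty|h(-t+i0)|\,dt\le24\xi^2\le72s^2 .
$$
With (3.16), this yields $\|WZh(\Theta)Z^T\|_2\le72\gamma as^2$. Since $F(X-X')$ has rank at most $s$,
$$
\|F(X-X')\|_F\le\sqrt s\,(6\gamma\varepsilon+72\gamma as^2)=O(\chi^4s^{5/2}\varepsilon).\tag{3.17}
$$

*The residual and stability.* By (3.2), (3.10), and (3.13) or (3.17), a sufficiently large absolute constant $c_1$ gives
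$$
\|X'-X_*\|_*\le2\chi\varepsilon+\tfrac87\|F(X-X')\|_F\le K\varepsilon/3 .
$$
Then $\beta\|X'-X_*\|_*\le1/(9\chi)$. Lemma 3.4(i) shows that $X'$ is stabilizing and that $\|\mathcal R(X')\|_F\le K\varepsilon$. The range inclusion holds by construction. $\square$

For Lyapunov equations, $\beta=0$ and every symmetric matrix is stabilizing. Applying Theorem 3.8 to a residual minimizer bounds the price of the semidefiniteness constraint proposed in [16].

**Corollary 3.9.** *Let $B=0$ and let $A$ be stable. For every $V\in\mathbb R^{n\times s}$ with orthonormal columns,*
$$
\min_{Y\succeq0}\|\mathcal R(VYV^T)\|_F\le c_1\chi^5\min_{Y=Y^T}\|\mathcal R(VYV^T)\|_F .
$$
*For symmetric $A$, one may take $\chi=1$.*

We now turn to the refinement.

**Theorem 3.10.** *Let Assumptions 3.1 and 3.2 hold, and let $K,K'$ be as in (3.9). If Algorithm 2 is used, suppose also that each $X_k+N_k$ has rank at most $s$. Let $X_0$ be symmetric and stabilizing, and suppose that*
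$$
\theta\le\frac1{4K},\qquad16K\chi^2\beta\rho_0\le1.\tag{3.18}
$$
*Then every step of Framework 3 is well defined, $X_{k+1}$ is stabilizing and positive semidefinite, and*
$$
\rho_{k+1}\le\max\{K\theta\rho_k+4K\chi^2\beta\rho_k^2,\ \tau_R\}\le\max\{\rho_k/2,\ \tau_R\},\tag{3.19}
$$
$$
\operatorname{rank}X_{k+1}\le K'\,r\big(\max\{\rho_{k+1},\tau_R\}/K\big).\tag{3.20}
$$
*If $\rho_0>\tau_R$, the iteration stops after at most $\lceil\log_2(\rho_0/\tau_R)\rceil$ steps.*

*Proof.* Assume inductively that $X_k$ is stabilizing and $\tau_R<\rho_k\le\rho_0$. Lemma 3.4 and (2.9) give
$$
\|X_k-X_*\|_*\le2\chi\rho_k,\qquad\|N_k\|_*\le\tfrac43\chi(1+\theta)\rho_k\le2\chi\rho_k.
$$
By (3.18), $4\chi\beta\rho_k\le1/(8\chi)$, so $X_k+N_k$ is stabilizing. By (2.1) and (3.3),
$$
\|\mathcal R(X_k+N_k)\|_F\le\theta\rho_k+4\chi^2\beta\rho_k^2\le\frac{\rho_k}{2K}.
$$
Thus $K\varepsilon_k\le\rho_0$, and $3\chi\beta K\varepsilon_k\le1$. Theorem 3.8 shows that $X_{k+1}$ is stabilizing and positive semidefinite, with $\rho_{k+1}\le K\varepsilon_k$ and $\operatorname{rank}X_{k+1}\le K'r(\varepsilon_k)$. The first inequality gives (3.19). The second gives (3.20), because $\varepsilon_k\ge\max\{\rho_{k+1},\tau_R\}/K$ and $r$ is nonincreasing. $\square$

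For mixed precision solves, we use the solver model of [7, 21] with a term added for the inner stopping tolerance $\tau_L$. Let $u_s$ be the unit roundoff of the inner solver, and put $\mathcal L_k=\mathcal L_{X_k}$ and $\kappa_k=\|\mathcal L_k\|\|\mathcal L_k^{-1}\|$.

**Corollary 3.11.** *Suppose that the truncated and rounded residual $\widehat R_k$ and the computed symmetric correction $N_k$ satisfy $\|\widehat R_k-\mathcal R(X_k)\|_F\le\alpha\rho_k$ and*
$$
\|\mathcal L_k(N_k)+\widehat R_k\|_F\le\tau_L\|\widehat R_k\|_F+u_s\big(d_1\|\mathcal L_k\|\|N_k\|_F+d_2\|\widehat R_k\|_F\big),
$$
*where $d_1,d_2\ge0$ are solver constants. Then (2.9) holds with $\theta=1/(4K)$ provided that*
$$
\alpha+4\tau_L+4u_s(d_1\kappa_k+d_2)\le\frac1{4K}.\tag{3.21}
$$

*Proof.* Put $w=\|\mathcal L_k(N_k)+\widehat R_k\|_F$ and $\psi=\tau_L+u_s(d_1\kappa_k+d_2)\le1/2$. Substituting $\|N_k\|_F\le\|\mathcal L_k^{-1}\|(w+\|\widehat R_k\|_F)$ gives $w\le2\psi\|\widehat R_k\|_F\le4\psi\rho_k$. The left-hand side of (2.9) is therefore at most $(\alpha+4\psi)\rho_k$. $\square$

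In (3.21), the condition number multiplies only the unit roundoff. With Algorithm 1, the residual truncation level and the inner stopping tolerance can be chosen from $\chi$ alone. In contrast to the recurrence in [21], (3.19) has no error floor caused by the negative part of the update.

## 4. Complexity Analysis

Each compression needs $s$ products of $A^T$ with a vector. Forming $W$, an orthonormal basis of $\mathcal K$, the residual in that basis, and the output factor takes $O(n(s+m+p)^2)$ further operations. This is the same order as the residual evaluation in [21] for a factor with $s$ columns.

All remaining work involves matrices of order $O(s+p)$. Algorithm 2 computes two solutions of one dense Riccati equation of order $s$, together with a fixed number of dense factorizations. With the usual operation count for the Schur method [20], this costs $O(s^3)$. Algorithm 1 solves the feasibility problem (2.7) and one instance of (3.1). The first and third constraints in (2.7) are linear matrix inequalities in $(\Xi,E)$. The second is equivalent to the existence of a symmetric $\Psi$ with
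$$
\begin{bmatrix}\Psi&I\\I&\Xi\end{bmatrix}\succeq0,\qquad\|\Psi\|_F\le24\chi\varepsilon .
$$
Thus (2.7) is a semidefinite feasibility problem whose size does not depend on $n$.

The complexity estimate in [21] is expressed through the ranks that occur during the run. Under the hypotheses of Theorem 3.10, these ranks are bounded in advance by $\bar r=K'r(\tau_R/K)$. For $k\ge1$, the residual has rank at most $2\bar r+p$. If the inner alternating direction implicit (ADI) iteration reaches (2.9) with at most $j$ shifts, such a step needs at most $j(2\bar r+p)$ shifted solves with a single right-hand side. The matrix passed to the compression then has rank at most $\bar r+j(2\bar r+p)$.

## 5. Examples

The following examples are exact calculations with $B=0$. In the first two, $A$ is symmetric with $\kappa_2(A)=\kappa$, so Theorems 3.8 and 3.10 apply with $\chi=1$ and $\beta=0$ for every $\kappa$.

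**Example 5.1 (projection can stall the refinement).** Let $\kappa\ge5$, $t=\kappa^{-1/2}$, $g=(\kappa+1)t$, and
$$
A=-\begin{bmatrix}\kappa&0\\0&1\end{bmatrix},\qquad C^TC=\begin{bmatrix}2(\kappa-1)&2g\\2g&4+2/\kappa\end{bmatrix}.
$$
The second matrix is positive definite, since its determinant exceeds $4(\kappa^2-4\kappa-1)/\kappa$. For the orthogonal vectors $v=(1,t)^T$ and $w=(t,-1)^T$,
$$
\mathcal R(vv^T-ww^T)=\begin{bmatrix}0&0\\0&6\end{bmatrix},\qquad\mathcal R(vv^T)=\begin{bmatrix}-2&g\\g&4\end{bmatrix}.
$$
Discarding the negative eigenvalue raises the residual norm from $6$ to more than $\sqrt{2\kappa}$. At $X_k=vv^T$, the correction $N_k=-ww^T$ satisfies (2.9) whenever $\theta\ge5/\sqrt\kappa$. Projecting $X_k+N_k$ onto the semidefinite cone returns $X_k$. Hence no fixed $\theta>0$ guarantees convergence with this projection for all $\kappa$.

**Example 5.2 (no selection of eigenvectors is adequate).** Let $n\ge2$, $\kappa\ge1$, $A=-\operatorname{diag}(\kappa,1,\dots,1)$, and $C=\sqrt{2\kappa}\,e_1^T$. Then $X_*=e_1e_1^T$, so $r(\varepsilon)\le1$ for all $\varepsilon$. Choose an orthonormal basis $q_1,\dots,q_n$ with $(q_j^Te_1)^2=1/n$, and set
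$$
X=I+\eta\sum_{j=1}^n j\,q_jq_j^T .
$$
For small $\eta>0$, the eigenvalues of $X$ are simple and $\|\mathcal R(X)\|_F\le2\sqrt n$. If the range of a symmetric $X'$ is spanned by at most $n/2$ eigenvectors of $X$, then $\|X'e_1-e_1\|\ge1/\sqrt2$. The first column of the residual then gives $\|\mathcal R(X')\|_F\ge\kappa/\sqrt2$. Every such truncation therefore either keeps rank greater than $n/2$ or magnifies the residual by at least $\kappa/\sqrt{8n}$.

**Example 5.3 (the loss cannot be an absolute constant for all stable matrices).** For $\delta>0$, let
$$
A^T=\begin{bmatrix}1&-3/\delta\\\delta&-2\end{bmatrix},\qquad C=\sqrt2\,e_1^T,\qquad X=-e_1e_1^T.
$$
The matrix $A$ has trace $-1$ and determinant $1$, so it is stable, and $\|\mathcal R(X)\|_F=\sqrt2\,\delta$. Every positive semidefinite matrix within the range of $X$ has a residual whose $(1,1)$ entry is at least $2$. Thus the dependence on $\chi$ in Theorem 3.8 cannot be removed altogether.

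## 6. Conclusions

A stabilizing approximate solution of a CARE with sufficiently small residual can be made positive semidefinite and of near-optimal rank within its own range. The losses in residual and rank depend only on the cancellation constant $\chi$. This gives a local convergence theorem for low-rank Newton refinement in which the inner tolerance depends only on $\chi$, and in which stability and rank bounds hold at every step. Eigenvalue truncation admits no such theorem, even for symmetric Lyapunov equations.

The absolute constants obtained here are large, and we make no claim about performance in practice. Sharper constants, an efficient implementation, and a rounding error analysis of the compression itself remain open. It is also open whether rank at most $r(\varepsilon)$ can be combined with a residual loss depending only on $\chi$.
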